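# Adversarial Risk Minimization in Gaussian Space Reduces to Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial surrogate risk bounds compare a predictor with the best measurable function. They do not say how to approach this benchmark in high dimension, particularly for the non-convex losses that adversarial consistency requires. This paper proves a dimension reduction theorem for Euclidean attacks. Suppose the inputs have a square-integrable density with respect to the Gaussian measure on $\mathbb R^d$ and the labels are arbitrary. Then one polynomial map, into a space whose dimension does not depend on $d$, approximately preserves the adversarial problem for every bounded loss at once. As a consequence, every adversarial risk, convex or not, can be minimized over all measurable predictors to any fixed accuracy in time polynomial in $d$. For multiclass classification of Gaussian inputs at radius $\epsilon$ and excess risk $\delta$, the exponent of $d$ in the running time is $\tilde O(1/(\epsilon^2\delta))$, which is optimal up to logarithmic factors.

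## 1 Introduction

Small perturbations of an input can change the output of an otherwise accurate model (Szegedy et al., 2013). The usual defense is to minimize an *adversarial risk*, in which each input pays the largest loss attained on a ball around it. For two classes, Frank (2025) bounds the excess adversarial classification risk in terms of the excess adversarial surrogate risk, both measured against all measurable functions. That paper leaves open the role of sample complexity and the case of more than two classes.

Two obstacles separate such a bound from a learning guarantee. The first is dimension, since the benchmark ranges over all measurable functions on $\mathbb R^d$. The second is convexity. Margin losses that are adversarially consistent for every distribution are non-convex (Meunier et al., 2022; Frank & Niles-Weed, 2023). With three or more classes, the problem itself is non-convex. The best deterministic classifier on a finite dataset is given by a maximum independent set (Dai et al., 2023), while the convex formulations describe randomized classifiers (García Trillos et al., 2023).

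Without an adversary, one low-dimensional statistic serves every loss: the vector of conditional class probabilities. This statistic forgets which inputs are close to one another, so it cannot play the same role under attack. We show that in Gaussian space it has a replacement.

**Our Contributions:**

- We prove that a bounded number of polynomial features preserves the adversarial problem, including the geometry of the attack, simultaneously for all losses (Theorems 3 and 4).
- We give a polynomial-time algorithm that approximately minimizes any adversarial risk over all measurable predictors. It requires no convexity, no attack oracle, and no assumption on the labels (Theorem 5).
- For deterministic classification with any fixed number of classes, we show that the exponent of the running time matches an information-theoretic lower bound up to logarithmic factors (Theorem 6).

The degree of the features is explicit. The number of features, and hence the constant multiplying the running time, comes from a compactness argument and is not explicit. Section 7 discusses earlier work and the ideas borrowed from it.

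## 2 Background and Preliminaries

### 2.1 Adversarial Risks

Let $\mathbb P$ be the law of $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$, with $K\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\|\cdot\|_s$ for the norm of $L^s(\gamma)$.

**Assumption 1.** *The law of $X$ has a density $p$ with respect to $\gamma$, and $\|p\|_2\le M$.*

Gaussian inputs have $M=1$. The assumption also covers any $X_0$ with $\|X_0\|\le b$ plus independent standard Gaussian noise, since then $\|p\|_2^2=\mathbb E e^{X_0\cdot X_0'}\le e^{b^2}$, where $X_0'$ is an independent copy. Let $p_y\le p$ be the density of $\mathbb P(X\in\cdot\,,Y=y)$.

A *loss* is a Borel function $\ell:\mathcal A\times\{1,\dots,K\}\to[0,1]$ on a set of actions $\mathcal A$. A *predictor* is a Borel map $f:\mathbb R^d\to\mathcal A$. Define

$$S_\epsilon(g)(x)=\sup_{\|x'-x\|\le\epsilon}g(x'),\qquad R^\epsilon_\ell(f;\mathbb P)=\mathbb E\,S_\epsilon\big(\ell(f,Y)\big)(X),\qquad R^\epsilon_{\ell,*}(\mathbb P)=\inf_f R^\epsilon_\ell(f;\mathbb P).$$

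The integrand is universally measurable (Frank & Niles-Weed, 2024). We drop the subscript $\ell$ for the classification loss $\mathbf 1_{a\ne y}$.

This setting includes the surrogate risks of Frank (2025). If $\phi$ is non-increasing and vanishes at $+\infty$, clipping scores to $[-b,b]$ raises the loss by at most $\phi(b)$, and the clipped loss can be rescaled to $[0,1]$.

Call a loss *finite* if $\mathcal A$ is finite. Round the values of $\ell$ down to multiples of $\delta$, and merge actions with equal loss vectors. The result is a finite loss $\ell'$ such that, for all distributions and radii,

$$R^\epsilon_{\ell',*}\le R^\epsilon_{\ell,*}\le R^\epsilon_{\ell',*}+\delta. \tag{1}$$

For given $K$ and $\delta$, only finitely many $\ell'$ arise.

### 2.2 Gaussian Polynomials

The facts in this subsection can be found in Nourdin & Peccati (2012, Chapter 2). Let $L=\Delta-x\cdot\nabla$ and $\Gamma(F,G)=\nabla F\cdot\nabla G$. The span $\mathcal H_q$ of the Hermite polynomials of degree $q$ is the eigenspace of $-L$ with eigenvalue $q$. Let $J_q$ be the projection onto it. A 1-Lipschitz function $g$ satisfies

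$$\sum_q q\|J_qg\|_2^2\le1. \tag{2}$$

By *hypercontractivity*, a polynomial $F$ of degree $q$ satisfies $\|F\|_s\le(s-1)^{q/2}\|F\|_2$ for $s\ge2$.

Each element of $\mathcal H_q$ is $I_q(A)$ for a unique symmetric tensor $A$ of order $q$. Here $\|I_q(A)\|_2^2=q!\|A\|^2$ and $\partial_iI_q(A)=qI_{q-1}(A_{i,\cdot})$. For a non-symmetric tensor, $I_q$ acts on the symmetrization, whose norm is no larger. Let $A_{[r]}$ be $A$ viewed as a $d^r\times d^{q-r}$ matrix, and set $A\otimes_rB=A_{[r]}^\top B_{[r]}$. The product formula is

$$I_q(A)I_{q'}(B)=\sum_{r=0}^{\min(q,q')}r!\binom qr\binom{q'}r I_{q+q'-2r}(A\otimes_rB). \tag{3}$$

Since $2\Gamma(F,G)=L(FG)-FLG-GLF$, multiplying the $r$th term of (3) by $r$ gives $\Gamma(I_q(A),I_{q'}(B))$. The formula also implies

$$\langle I_q(A),\,I_r(B)I_{q-r}(B')\rangle=q!\,B^\top A_{[r]}B'. \tag{4}$$

### 2.3 Minimax Theorem and Optimal Transport

The next two results are used only in the second part of Theorem 4. Recall that $W_\infty(\mathbb Q,\mathbb Q')\le\epsilon$ means that some coupling of $\mathbb Q$ and $\mathbb Q'$ moves no mass farther than $\epsilon$.

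**Theorem 1** (Pydi & Jog, 2021; Frank & Niles-Weed, 2023; see Frank, 2025, Theorem 5). *For finite Borel measures $\mathbb P_0,\mathbb P_1$,*

$$\min_{A\text{ Borel}}\int S_\epsilon(\mathbf 1_{A^C})\,d\mathbb P_1+\int S_\epsilon(\mathbf 1_A)\,d\mathbb P_0=\max_{W_\infty(\mathbb P_i^*,\mathbb P_i)\le\epsilon}(\mathbb P_0^*\wedge\mathbb P_1^*)(\mathbb R^d),$$

*and both extrema are attained.*

**Theorem 2** (McCann, 1997). *Suppose $(X_0,X_1)$ minimizes $\mathbb E\|X_0-X_1\|^2$ among couplings of two compactly supported, absolutely continuous laws. Then the relative entropy of the law of $(1-t)X_0+tX_1$ with respect to $\gamma$ is convex in $t\in[0,1]$.*

An optimal coupling remains optimal after conditioning on an event (Villani, 2009, Theorem 4.6).

## 3 Main Results

For $Z:\mathbb R^d\to\mathbb R^m$, let $\mathbb P^Z$ be the law of $(Z(X),Y)$. Risks under $\mathbb P^Z$ refer to Euclidean attacks in $\mathbb R^m$.

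**Theorem 3.** *Fix $K$, $M$, $\bar\epsilon>0$ and $\rho,\delta\in(0,1)$, and let*

$$k=\big\lceil32\rho^{-2}\log^2(8KM/\delta)\big\rceil.$$

*There is a number $N$, independent of $d$, with the following property. For every $\mathbb P$ satisfying Assumption 1, there is a polynomial map $Z:\mathbb R^d\to\mathbb R^m$ of degree at most $k$, with $m\le N$, such that for every loss $\ell$ and every $\epsilon\in[0,\bar\epsilon]$,*

$$R^\epsilon_\ell(h\circ Z;\mathbb P)\le R^\epsilon_\ell(h;\mathbb P^Z)+\delta\quad\text{for all predictors }h\text{ on }\mathbb R^m, \tag{5}$$

$$R^\epsilon_{\ell,*}(\mathbb P^Z)\le R^{\sqrt{\epsilon^2+\rho^2}}_{\ell,*}(\mathbb P)+\delta. \tag{6}$$

Inequality (5) says that a robust predictor in the feature space is robust in the input space. Inequality (6) says that little is lost by using only the features. For $\epsilon>0$, the radius in (6) exceeds $\epsilon$ by at most $\rho^2/(2\epsilon)$. The next result removes this difference.

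**Theorem 4.**

1. *For all $K$, $M$ and $\epsilon,\delta>0$, there is an $\epsilon'>\epsilon$ such that $R^{\epsilon'}_{\ell,*}(\mathbb P)\le R^\epsilon_{\ell,*}(\mathbb P)+\delta$ for every dimension, every loss, and every $\mathbb P$ satisfying Assumption 1.*
2. *If $X\sim\gamma$, then $R_*^{(1+\theta)\epsilon}(\mathbb P)\le R^\epsilon_*(\mathbb P)+4\theta\lceil\log_2K\rceil$ for all $\epsilon,\theta>0$.*

Thus, for a given $\epsilon>0$, one map $Z$ of bounded degree and dimension satisfies $|R^\epsilon_{\ell,*}(\mathbb P^Z)-R^\epsilon_{\ell,*}(\mathbb P)|\le2\delta$ for all losses.

The features can be learned. Below, time counts arithmetic operations, and a singular value decomposition is charged time polynomial in the size of the matrix. The constant $C$ may depend on every parameter except $d$ and $\mathbb P$, while the constants in $O(\cdot)$ are universal.

**Theorem 5.** *Fix $K$, $M$, a loss $\ell$, a radius $\epsilon>0$, and $\rho,\delta\in(0,1)$. For some $k=O(\rho^{-2}\log^2(KM/\delta))$, there is an algorithm that uses $Cd^k$ samples and $Cd^{O(k)}$ time and returns a deterministic predictor $\hat f$ with*

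$$\mathbb E\,R^\epsilon_\ell(\hat f;\mathbb P)\le R^{\sqrt{\epsilon^2+\rho^2}}_{\ell,*}(\mathbb P)+\delta$$

*for every $\mathbb P$ satisfying Assumption 1. In particular, by Theorem 4, the guarantee $\mathbb E\,R^\epsilon_\ell(\hat f;\mathbb P)\le R^\epsilon_{\ell,*}(\mathbb P)+\delta$ can be achieved in time polynomial in $d$.*

So the excess surrogate risk in the bounds of Frank (2025) can be made small in polynomial time, including for the non-convex adversarially consistent losses. One can also apply Theorem 5 to the classification loss directly.

**Theorem 6.** *Consider $K$-class problems with $X\sim\gamma$ and arbitrary labels, and let $\epsilon,\delta\in(0,1)$.*

1. *The guarantee $\mathbb E\,R^\epsilon(\hat f;\mathbb P)\le R^\epsilon_*(\mathbb P)+\delta$ can be achieved in time $Cd^{k}$, where*
$$k=O\Big(\frac{\log K\,\log^2(K/\delta)}{\epsilon^2\delta}\Big).$$
2. *If $\epsilon\le1/8$, $\delta\le10^{-4}$, and $d$ is sufficiently large, then every learner with this guarantee uses at least $d^{c/(\epsilon^2\delta)}$ samples, where $c>0$ is universal.*

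### Examples

**Example 1** (Linear features do not suffice). Let $X\sim\gamma$ and $Y=\operatorname{sign}(\|X\|^2-d)$. Any fixed number of linear features is asymptotically independent of $Y$. In contrast, $Z(x)=(\|x\|^2-d)/(2\sqrt d)$ determines $Y$. Its gradient has norm $1+o(1)$ at a typical point, and its Hessian has operator norm $d^{-1/2}$. On balls of constant radius around typical points, it therefore behaves like a linear coordinate.

**Example 2** (Features must be factored). Let $Y=\operatorname{sign}(X_1X_2)$. The feature $x_1x_2$ determines $Y$, but its gradient varies in length, so it distorts the attack. Its factors $(x_1,x_2)$ do not.

The proof factors polynomials as in Example 2 until the remaining features behave like the one in Example 1.

## 4 Proof of Theorem 3

### 4.1 Constructing the Features

Fix an integer $N$ and set $p_0=1$. We build an orthonormal family $\mathcal B$, initially empty, each of whose members lies in one of $\mathcal H_1,\dots,\mathcal H_k$. To *add* a polynomial means to extend $\mathcal B$ by a Gram–Schmidt step. Round $j=1,\dots,N$ applies two operations to the family present at the start of the round.

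- **(a) Correlate.** For each $y\in\{0,\dots,K\}$, each $1\le q\le k$, and each product $Q$ of at most $j$ members of $\mathcal B$, add an estimate in $\mathcal H_q$ of $J_q(p_yQ)$. Repeated factors and the empty product are allowed.
- **(b) Factor.** For each $I_q(A)\in\mathcal B$ and $0<r<q$, take a singular value decomposition of $A_{[r]}$. Add $I_r(B)$ for every left singular vector $B$ with singular value at least $1/j$.

Here $J_q(p_yQ)$ is defined by the Hermite coefficients of $p_yQ$. Its norm is bounded independently of $d$, by Hölder's inequality and hypercontractivity. The singular vectors in (b) are symmetric tensors, and each matrix contributes at most $j^2$ of them. So the size of $\mathcal B$ after round $j$ is bounded in terms of $j,k,K$ alone. Call a run *accurate* if every estimate has $L^2(\gamma)$ error at most $1/N$.

A *grid polynomial* is a linear combination of members of the final $\mathcal B$ of a single degree, with coefficients in $\frac1N\mathbb Z\cap[-1,1]$. Let $\mathcal Z$ be the set of maps with at most $N$ components, each a grid polynomial. We allow the map with no components. The size of $\mathcal Z$ is bounded independently of $d$.

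For a polynomial map $Z$, define

$$c_Z(x)=\|\nabla Z(x)\|_{\rm op}+\sum_i\sum_{j\ge2}\bar\epsilon^{\,j-1}\big\|(\nabla^jZ_i(x))_{[1]}\big\|_{\rm op}.$$

By Taylor's formula, $\|Z(x')-Z(x)\|\le c_Z(x)\|x'-x\|$ whenever $\|x'-x\|\le\bar\epsilon$. Hence, for $\epsilon\le\bar\epsilon$,

$$S_\epsilon\big(\ell(h\circ Z,y)\big)(x)\le S_\epsilon\big(\ell(h,y)\big)(Z(x))+\mathbf 1_{c_Z(x)>1}. \tag{7}$$

Theorem 3 therefore follows by applying the next proposition to a run with exact estimates.

**Proposition 1.** *For the parameters of Theorem 3, there is an $N$ such that, for every $d$, every $\mathbb P$ satisfying Assumption 1, and every accurate run, some $Z\in\mathcal Z$ satisfies both $\mathbb P(c_Z(X)>1)\le\delta$ and (6) for all $\ell$ and all $\epsilon\le\bar\epsilon$.*

We prove the proposition by studying the limit of a sequence of counterexamples.

### 4.2 Limits of Gaussian Polynomials

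Fix a sequence of dimensions $d_n$ and a non-principal ultrafilter on the positive integers. All limits in $n$, and the phrase "almost all $n$", refer to this ultrafilter. In particular, every bounded real sequence has a limit.

Let $\mathbb L$ be the ultraproduct of the spaces $L^2(\mathbb R^{d_n},\gamma)$. This is the Hilbert space of norm-bounded sequences $g=(g_n)$, with inner product $\lim\langle g_n,g_n'\rangle$, modulo sequences of norm zero. Let $\mathbb H_q$ be the closed subspace of sequences with $g_n\in\mathcal H_q$, and let $\mathbb H$ be the algebraic sum of the $\mathbb H_q$.

Products, $J_q$, $L$ and $\Gamma$ act termwise on $\mathbb H$. By hypercontractivity, multiplication is well defined and continuous on elements of bounded degree.

**Definition 1.** *For $q\ge1$, an element $F\in\mathbb H_q$ is* primitive *if $\langle F,GH\rangle=0$ for all $0<r<q$, $G\in\mathbb H_r$ and $H\in\mathbb H_{q-r}$. A* frame *is a finite orthogonal family $U=(U_1,\dots,U_m)$ of primitive elements $U_i\in\mathbb H_{q_i}$ with $\langle U_i,U_i\rangle=1/q_i$.*

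Write $F_n=I_q(A_n)$. Applying (4) to top singular vectors shows that $F$ is primitive iff $\lim\|(A_n)_{[r]}\|_{\rm op}=0$ for $0<r<q$. In that case

$$\lim\|A_n\otimes_rB_n\|=0\quad\text{for }0<r<q\text{ and every bounded sequence }B_n. \tag{8}$$

The primitive elements of a given degree form a subspace. By Gram–Schmidt, any frame extends to one whose span contains a prescribed finite set of primitive elements.

For a frame $U$, write $U^n:\mathbb R^{d_n}\to\mathbb R^m$ for its $n$th term, and let $\gamma_U=\mathcal N(0,\operatorname{diag}(1/q_i))$. The Hermite basis $(h_\alpha)$ of $L^2(\gamma_U)$ consists of eigenfunctions of $L_U=\Delta-\sum_iq_iu_i\partial_i$. The eigenvalue of $h_\alpha$ is $-|\alpha|$, where $|\alpha|=\sum_iq_i\alpha_i$ is its *weight*.

The next lemma shows that a frame behaves like a system of orthonormal linear coordinates, both in distribution and in geometry.

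**Lemma 1.** *Let $U$ be a nonempty frame.*

1. *$\Gamma(U_i,U_j)=\mathbf 1_{i=j}$ in $\mathbb L$, and $c_{U^n}\to1$ in $\gamma$-probability.*
2. *$h_\alpha(U)\in\mathbb H_{|\alpha|}$. The map $h\mapsto h(U)$ on polynomials extends to an isometry from $L^2(\gamma_U)$ onto a subspace $L^2(U)\subset\mathbb L$. It sends each bounded continuous $h$ to the sequence $(h(U^n))$.*
3. *If the $g_n$ are uniformly bounded and 1-Lipschitz, then the projection of $g$ onto $L^2(U)$ is $\tilde g(U)$ for a 1-Lipschitz function $\tilde g$.*

*Proof.* 1) Expand $\Gamma(U_i,U_j)$ using (3). By (8), every term vanishes except the one with $r=q_i=q_j$. That term is the constant $q_i\langle U_i,U_j\rangle$. It follows that $\|\nabla U^n\|_{\rm op}\to1$ in probability.

Next, let $I_q(A)$ be a component of $U^n$, let $2\le j\le q$, and let $T=(\nabla^jI_q(A))_{[1]}$. The entries of $T$ are constant multiples of $I_{q-j}$ applied to slices of $A$. Applying (3) to each entry of $TT^\top$ gives

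$$\int\|T\|_{\rm op}^4\,d\gamma\le\int\|TT^\top\|_{\rm F}^2\,d\gamma\le C_q\sum_{r=j-1}^{q-1}\|A\otimes_rA\|^2.$$

The right side tends to zero by (8).

2) The chain rule and part 1 give $L(h(U))=(L_Uh)(U)$ for every polynomial $h$. Thus $h_\alpha(U)\in\mathbb H_{|\alpha|}$, and in particular it has mean zero when $\alpha\ne0$. So all moments of $U^n$ converge to those of $\gamma_U$. A Gaussian is determined by its moments, and hence $\lim\int h(U^n)\,d\gamma=\int h\,d\gamma_U$ for every continuous $h$ of polynomial growth. The remaining claims follow from the density of polynomials in $L^2(\gamma_U)$.

3) Take a unit vector $a$ and $\psi\in C_c^\infty(\mathbb R^m)$. Gaussian integration by parts and part 1 give

$$\lim\int\psi(U^n)\,\nabla g_n\cdot\nabla(a\cdot U^n)\,d\gamma=\int\tilde g\sum_ia_i(q_iu_i\psi-\partial_i\psi)\,d\gamma_U=-\int\tilde g\,\partial_a(\psi\gamma_U)\,du,$$

where $\gamma_U$ also denotes the density. Since $\|\nabla(a\cdot U^n)\|\to1$ in $L^2$, the left side is at most $\int|\psi|\gamma_U\,du$ in absolute value. So the distributional derivative $\partial_a\tilde g$ is bounded by 1 for every unit vector $a$. ∎

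Testing against non-negative bounded continuous functions shows that projection onto $L^2(U)$ preserves non-negativity. It also fixes constants.

The next lemma shows that frames generate all polynomials. We write $\mathbb H_q\ominus\mathbb V_q$ for the orthogonal complement of $\mathbb V_q$ in $\mathbb H_q$.

**Lemma 2.** *Let $\mathbb V_q\subset\mathbb H_q$, $1\le q\le k$, be closed subspaces with sum $\mathbb V$. Suppose that for $1\le q\le k$, every $G\in\mathbb H_q\ominus\mathbb V_q$ satisfies:*

- *(i) $\langle Q,G\rangle=0$ for every polynomial $Q$ in elements of $\mathbb V$;*
- *(ii) $\langle F,GH\rangle=0$ for all $F\in\mathbb V_{q+r}$ and $H\in\mathbb H_r$ with $1\le r\le k-q$.*

*Then every polynomial in elements of $\mathbb V$ is a limit of polynomials in frames contained in $\mathbb V$. In particular, polynomials in frames are dense in $\mathbb H$.*

*Proof.* By continuity of multiplication, it suffices to show that each element of $\mathbb V_q$ is a limit of such polynomials lying in $\mathbb H_q$. We induct on $q$.

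Let $G\in\mathbb V_r$ and $H\in\mathbb V_{q-r}$, with $0<r<q$. By (i), $J_q(GH)\in\mathbb V_q$. By Lemma 1, $J_q$ maps a polynomial in a frame to a polynomial in the same frame. The inductive hypothesis therefore shows that $J_q(GH)$ has the required form.

Now suppose $F\in\mathbb V_q$ is orthogonal to all of these elements. For arbitrary $G\in\mathbb H_r$ and $H\in\mathbb H_{q-r}$, condition (ii) lets us replace both by their projections onto $\mathbb V$ without changing $\langle F,GH\rangle$. So this inner product vanishes, and $F$ is itself primitive. This completes the induction.

For the last claim, take $\mathbb V_q=\mathbb H_q$ and let $k$ be arbitrary. ∎

### 4.3 The Limit Problem

Let $\mathbb P_n$ be distributions on $\mathbb R^{d_n}\times\{1,\dots,K\}$ satisfying Assumption 1. Their class densities define elements $p_y\in\mathbb L$ of norm at most $M$.

Fix a frame $Z$, and let $\bar p_y(Z)$ be the projection of $p_y$ onto $L^2(Z)$. By Lemma 1, $\mathbb P_n^{Z^n}$ converges weakly to the distribution $\bar{\mathbb P}$ whose class $y$ has measure $\bar p_y\gamma_Z$. We compare $\bar{\mathbb P}$ with $\mathbb P_n$ in both directions.

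**Lemma 3.** *Let $\ell$ be finite, $s\in(0,1)$, and $0\le\epsilon<sr$. Then $\lim\mathbb P_n(c_{sZ^n}(X)>1)=0$ and $\lim R^\epsilon_{\ell,*}(\mathbb P_n^{sZ^n})\le R^r_{\ell,*}(\bar{\mathbb P})$.*

*Proof.* The first claim follows from Lemma 1 and the bound $\mathbb P_n(X\in E)\le M\gamma(E)^{1/2}$.

For the second, radius $\epsilon$ for $sZ^n$ corresponds to radius $\epsilon/s$ for $Z^n$. Let $\chi:[0,\infty]\to[0,1]$ be continuous, equal to 1 on $[0,\epsilon/s]$ and to 0 on $[r,\infty]$. For any predictor $h$, the function

$$z\mapsto\max_a\ell(a,y)\,\chi\big(\operatorname{dist}(z,h^{-1}(a))\big)$$

is continuous and lies between $S_{\epsilon/s}(\ell(h,y))$ and $S_r(\ell(h,y))$. The claim now follows from weak convergence. ∎

The opposite comparison is the core of the proof. We write a predictor in coordinates $(Z,W)$ and freeze $W$ at a random value. If the labels have no low-degree dependence on $W$, then a small amount of noise in $W$ makes them nearly independent of $W$. That noise is orthogonal to attacks on $Z$, so it costs only a second-order amount of radius.

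**Proposition 2.** *Suppose that $p_y=\bar p_y(Z)+e_y+\zeta_y$ for $1\le y\le K$, where $\|e_y\|_{\mathbb L}\le\beta$, $\|\zeta_y\|_{\mathbb L}\le M$, and*

$$\langle\zeta_y,h(Z)G\rangle=0\quad\text{for all polynomials }h\text{ and all }G\in\mathbb H_q,\ 0\le q\le k. \tag{9}$$

*If $\ell$ is finite, $r\ge0$, $\sigma>0$, and $\sqrt{r^2+\sigma^2}<\epsilon$, then*

$$R^r_{\ell,*}(\bar{\mathbb P})\le\lim R^\epsilon_{\ell,*}(\mathbb P_n)+K\big(\beta+2Me^{-\sigma\sqrt{k/8}}\big).$$

*Proof.* Choose predictors $f_n$ whose risks at radius $\epsilon$ are within $1/n$ of optimal. Choose $\kappa>0$ with $\sqrt{r^2+\sigma^2}+2\kappa\le\epsilon$.

**Step 1: Passing to finitely many coordinates.** For each action $a$, let

$$D_{a,n}(x)=\min\big(\operatorname{dist}(x,f_n^{-1}(a)),\epsilon\big).$$

These functions are 1-Lipschitz, and $\min_aD_{a,n}=0$ everywhere. By (2), each $D_a$ lies in the closure of $\mathbb H$.

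Given $\tau>0$, Lemma 2 provides a frame $(Z,W)$ such that each $D_a$ is within $\tau$ of its projection $\tilde D_a(Z,W)$. By Lemma 1, $\tilde D_a$ is 1-Lipschitz with values in $[0,\epsilon]$. Let $\tilde p_y(Z,W)$ be the projection of $p_y$, so that $\tilde p_y\ge0$. Integrals without a stated measure are with respect to $\gamma_Z\otimes\gamma_W$.

Let $\chi$ equal 1 on $[0,\epsilon-\kappa]$ and decrease linearly to 0 at $\epsilon$. Define

$$u_y=\max_a\ell(a,y)\chi(\tilde D_a).$$

If $D_{a,n}(x)<\epsilon$, an attack at $x$ can force the action $a$. Thus $\max_a\ell(a,y)\chi(D_{a,n})\le S_\epsilon(\ell(f_n,y))$. Since $\chi$ is $1/\kappa$-Lipschitz, Cauchy–Schwarz gives

$$\sum_y\int\tilde p_yu_y\le\lim R^\epsilon_{\ell,*}(\mathbb P_n)+KM|\mathcal A|\tau/\kappa. \tag{10}$$

**Step 2: Removing the dependence on $W$.** With the convention $\max\emptyset=0$, define

$$v_y(z,w)=\max\{\ell(a,y):\tilde D_a(z',w)\le\kappa\text{ for some }z'\text{ with }\|z'-z\|\le r\}.$$

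Suppose $\tilde D_a(z',w')\le\kappa$, $\|z'-z\|\le r$ and $\|w'-w\|\le\sigma$. Then $\tilde D_a(z,w)\le\kappa+\sqrt{r^2+\sigma^2}\le\epsilon-\kappa$. Hence

$$v_y(z,w')\le u_y(z,w)\quad\text{whenever }\|w-w'\|\le\sigma. \tag{11}$$

Let $T_t=e^{tL_W}$, acting on the variable $w$, and let $(\mathbf w_0,\mathbf w_t)$ be the corresponding stationary Gaussian pair. Its $i$th coordinates have variance $1/q_i$ and correlation $e^{-q_it}$. We may write it as $(\xi-\xi',\xi+\xi')$, where $\xi,\xi'$ are independent centered Gaussians and $\operatorname{Cov}\xi'\preceq(t/2)I$.

For a 1-Lipschitz function $g$, the difference $g(\xi+\xi')-g(\xi-\xi')$ is odd and 2-Lipschitz in $\xi'$. Gaussian concentration gives

$$\Pr\big(g(\mathbf w_t)-g(\mathbf w_0)\ge\sigma\big)\le e^{-\sigma^2/(4t)}.$$

Fix $z$ and $\lambda\in[0,1]$, and let $g$ be the distance to $\{u_y(z,\cdot)\le\lambda\}$ when this set is nonempty. By (11), the event $u_y(z,\mathbf w_0)\le\lambda<v_y(z,\mathbf w_t)$ has probability at most $e^{-\sigma^2/(4t)}$. Integrating over $\lambda$ bounds the mean of $(v_y(z,\mathbf w_t)-u_y(z,\mathbf w_0))_+$ by the same quantity. This variable lies in $[0,1]$, so its second moment obeys the same bound. Cauchy–Schwarz now yields

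$$\int\tilde p_y\,T_tv_y\le\int\tilde p_yu_y+Me^{-\sigma^2/(8t)}.$$

By (9) and Lemma 1, the projection of $\zeta_y$ onto $L^2(Z,W)$ contains only Hermite terms whose weight in $w$ exceeds $k$. Since $T_t$ is a contraction that fixes $\bar p_y$, the $L^2$ norm of $T_t\tilde p_y-\bar p_y$ is at most $\beta+Me^{-tk}$. Using the self-adjointness of $T_t$ and taking $t=\sigma/\sqrt{8k}$, we obtain

$$\int\bar p_yv_y\le\int\tilde p_yu_y+\beta+2Me^{-\sigma\sqrt{k/8}}. \tag{12}$$

**Step 3: Freezing $W$.** Let $h_w(z)$ be the action minimizing $\tilde D_a(z,w)$, with ties broken in a fixed order. Put $D=\min_a\tilde D_a$ and

$$E=\{(z,w):D(z',w)>\kappa\text{ for some }z'\text{ with }\|z'-z\|\le r\}.$$

Then $S_r(\ell(h_w,y))(z)\le v_y(z,w)+\mathbf 1_E(z,w)$. Each $h_w$ is a predictor for $\bar{\mathbb P}$, so averaging over $w$ gives

$$R^r_{\ell,*}(\bar{\mathbb P})\le\sum_y\int\bar p_yv_y+KM\,(\gamma_Z\otimes\gamma_W)(E)^{1/2}. \tag{13}$$

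It remains to show that $E$ is small. Since $\min_aD_{a,n}=0$, we have $\int D^2\le|\mathcal A|\tau^2$. If $(z,w)\in E$ and $\|z\|\le b$, then $D(\cdot,w)>\kappa/2$ on a ball of radius $\kappa/2$ whose center has norm at most $b+r$. So $\int D(\cdot,w)^2\,d\gamma_Z\ge c_b$, where $c_b>0$ depends only on $b,r,\kappa$ and $\gamma_Z$. By Markov's inequality,

$$(\gamma_Z\otimes\gamma_W)(E)\le\gamma_Z(\|z\|>b)+|\mathcal A|\tau^2/c_b.$$

This bound does not depend on $W$. Combine it with (10), (12) and (13), then let $\tau\to0$ and afterwards $b\to\infty$. ∎

### 4.4 Proof of Proposition 1

Suppose the proposition is false. For each $n$, take a dimension $d_n$, a distribution $\mathbb P_n$, and an accurate run with $N=n$ for which no member of $\mathcal Z$ has the stated properties.

For fixed $j$, the number of members of $\mathcal B$ of each degree after round $j$ is bounded, so it is constant for almost all $n$. Listing these members in order of creation defines finitely many orthonormal elements of each $\mathbb H_q$. Let $\mathbb V_q$ be their closed span over all $j$, and let $\mathbb V=\sum_{q=1}^k\mathbb V_q$.

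**Closure properties.** Let $G\in\mathbb H_q\ominus\mathbb V_q$, with $1\le q\le k$. Any fixed product $Q$ of the orthonormal elements is processed by operation (a) in some fixed round. The estimation error is at most $1/n$, so $J_q(p_yQ)\in\mathbb V_q$. By linearity and continuity,

$$\langle p_y,QG\rangle=0\quad\text{for }0\le y\le K\text{ and every polynomial }Q\text{ in elements of }\mathbb V. \tag{14}$$

The case $y=0$ is condition (i) of Lemma 2.

For condition (ii), let $F\in\mathbb V_{q+r}$ be one of the orthonormal elements and let $H\in\mathbb H_r$. For each sufficiently large fixed $j$, the tensor of $G_n$ is asymptotically orthogonal to the singular vectors that operation (b) extracts from $F_n$ in round $j$. The remaining singular values are below $1/j$. By (4), $|\langle F,GH\rangle|$ is at most $1/j$ times a constant independent of $j$, so it is zero. Condition (ii) follows by linearity and continuity.

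**Choosing the frame.** Let $\mathbb S$ be the closure of the polynomials in elements of $\mathbb V$. Let $\pi_y$ be the projection of $p_y$ onto $\mathbb S$, and set $\zeta_y=p_y-\pi_y$. By Lemma 2, there is a frame $Z$ contained in $\mathbb V$ such that each $e_y=\pi_y-\bar p_y(Z)$ has norm at most $\beta=\delta/(4K)$.

We check (9). If $G$ is constant or lies in $\mathbb V_q$, then $h(Z)G\in\mathbb S$, which is orthogonal to $\zeta_y$. If $G\in\mathbb H_q\ominus\mathbb V_q$, then (14) shows that $h(Z)G$ is orthogonal to $p_y$. The case $y=0$ of (14) shows that it is also orthogonal to $\mathbb S$, and hence to $\pi_y$. Thus Proposition 2 applies.

**Comparing the risks.** Let $\epsilon_i=\rho\sqrt i/2$, and let $i$ range over a finite initial segment of the positive integers for which the intervals $[\epsilon_{i-1},\epsilon_i]$ cover $[0,\bar\epsilon]$. Choose $s<1$ with $\epsilon_i<s\epsilon_{i+1}$ for all these $i$. Apply Lemma 3, and then Proposition 2 with $\sigma=\rho/2$. By the choice of $k$, every finite loss $\ell'$ satisfies

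$$\lim R^{\epsilon_i}_{\ell',*}(\mathbb P_n^{sZ^n})\le R^{\epsilon_{i+1}}_{\ell',*}(\bar{\mathbb P})\le\lim R^{\epsilon_{i+3}}_{\ell',*}(\mathbb P_n)+\delta/2.$$

Rounding with step $\delta/4$ produces finitely many losses $\ell'$. So for almost all $n$, all of these losses and all $i$ satisfy

$$R^{\epsilon_i}_{\ell',*}(\mathbb P_n^{sZ^n})\le R^{\epsilon_{i+3}}_{\ell',*}(\mathbb P_n)+3\delta/4.$$

If $\epsilon\in[\epsilon_{i-1},\epsilon_i]$, then $\sqrt{\epsilon^2+\rho^2}\ge\epsilon_{i+3}$. Monotonicity in the radius and (1) show that, for almost all $n$, the map $sZ^n$ satisfies (6) for every loss and every $\epsilon\le\bar\epsilon$. Lemma 3 also gives $\mathbb P_n(c_{sZ^n}(X)>1)\le\delta$ for almost all $n$.

These conclusions hold for any choice of sequences representing $Z$. Each component of $sZ$ lies in some $\mathbb V_q$ and has norm at most 1. Truncate its orthonormal expansion and round the coefficients to multiples of $1/n$. As the truncation can be arbitrarily long, the distance from the $n$th term to the nearest grid polynomial of degree $q$ tends to zero. We may therefore choose representatives with $sZ^n\in\mathcal Z$ for almost all $n$. This is a contradiction. ∎

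## 5 Proof of Theorem 4

**Part 1.** By (1), it suffices to treat one finite loss with $\delta/2$ in place of $\delta$. Suppose there are $\mathbb P_n$ with

$$R^{\epsilon+1/n}_{\ell,*}(\mathbb P_n)>R^\epsilon_{\ell,*}(\mathbb P_n)+\delta/2.$$

Let $\pi_y$ be the projection of $p_y$ onto the closure of $\mathbb H$. By Lemma 2, there is a frame $Z$ for which each $e_y=\pi_y-\bar p_y(Z)$ has norm at most $\delta/(4K)$. Now $\zeta_y=p_y-\pi_y$ satisfies (9) for every $k$. Letting $k\to\infty$ in Proposition 2 gives

$$R^r_{\ell,*}(\bar{\mathbb P})\le\lim R^\epsilon_{\ell,*}(\mathbb P_n)+\delta/4\quad\text{for all }r<\epsilon.$$

On the other hand, Lemma 3 and (7), with $\bar\epsilon=\epsilon+1$, give

$$\lim R^{\epsilon+1/n}_{\ell,*}(\mathbb P_n)\le R^r_{\ell,*}(\bar{\mathbb P})\quad\text{for all }r>\epsilon.$$

So $r\mapsto R^r_{\ell,*}(\bar{\mathbb P})$ jumps at $\epsilon$. But changing a positive radius is equivalent to dilating $\bar{\mathbb P}$. Dilation of an absolutely continuous measure is continuous in total variation, and so is the optimal risk. This is a contradiction. ∎

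**Part 2.** Let $f$ be a classifier. For each $y$, let $C_y$ be a compact subset of the set of points whose entire $\epsilon$-ball is labeled $y$. Different sets $C_y$ are at distance at least $2\epsilon$.

Encode the labels by $\lceil\log_2K\rceil$ bits and fix one bit. For $i=0,1$, let $E_i$ be the union of the $C_y$ for which this bit equals $i$. Let $\nu$ be the optimal binary risk for the measures $\gamma|_{E_0}$ and $\gamma|_{E_1}$ at radius $(1+\theta)\epsilon$. We claim that $\nu\le4\theta$.

Assume $\nu>0$. By Theorem 1, the two optimal attacks overlap in a measure of mass $\nu$. Pull this overlap back along the attack couplings. The results are measures of mass $\nu$, dominated by $\gamma|_{E_0}$ and $\gamma|_{E_1}$, at $W_\infty$ distance at most $2(1+\theta)\epsilon$.

Normalize these measures, and let $(X_0,X_1)$ be their optimal coupling for the quadratic cost. Then $\|X_0-X_1\|\ge2\epsilon$, while $\mathbb E\|X_0-X_1\|\le2(1+\theta)\epsilon$. Set $\lambda=2(1+2\theta)\epsilon$. By Markov's inequality, the event $\|X_0-X_1\|\le\lambda$ has probability at least $1/2$.

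Condition on this event. Both marginals now have density at most $2/\nu$ with respect to $\gamma$. By Theorem 2, the law of $X_t=(1-t)X_0+tX_1$ has relative entropy at most $\log(2/\nu)$. Any set containing $X_t$ almost surely therefore has Gaussian measure at least $\nu/2$.

The function $g=\operatorname{dist}(\cdot,E_0)$ satisfies $g(X_t)\le t\lambda$ and $g(X_t)\ge2\epsilon-(1-t)\lambda=t\lambda-4\theta\epsilon$. Hence$$\frac\nu2\le\int_0^1\gamma(t\lambda-4\theta\epsilon\le g\le t\lambda)\,dt\le\frac{4\theta\epsilon}\lambda\le2\theta,$$

which proves the claim.

Now predict each bit with its optimal binary classifier, and decode unused codewords arbitrarily. Outside a set of Gaussian measure at most $4\theta\lceil\log_2K\rceil$, each point of each $C_y$ has its entire $(1+\theta)\epsilon$-ball labeled $y$. Conclude by inner regularity and by taking the infimum over $f$. ∎

## 6 Proof of Theorems 5 and 6

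### 6.1 The Algorithm

*Proof of Theorem 5.* Put $\delta'=\delta/6$ and $\bar\epsilon=\sqrt{\epsilon^2+\rho^2/2}$. Take $k$ and $N$ from Proposition 1, with $(\rho/2,\delta')$ in place of $(\rho,\delta)$.

**Learning the features.** Run the construction of Section 4.1. For $y\ge1$, the coefficient of an orthonormal Hermite polynomial $H$ in $J_q(p_yQ)$ is $\mathbb E[\mathbf 1_{Y=y}Q(X)H(X)]$. Estimate it by an average over $n$ fresh samples. For $y=0$, use simulated Gaussian samples.

There are at most $d^k$ coefficients. For each of them, hypercontractivity gives

$$\mathbb E[Q(X)^2H(X)^2]\le M\|Q\|_8^2\|H\|_8^2\le C.$$

So each estimate has mean squared $L^2$ error at most $Cd^k/n$. The number of estimates is bounded independently of $d$. Thus $Cd^k$ samples make the run accurate with probability at least $1-\delta'$. All tensors have at most $d^k$ entries, so the run takes time $Cd^{O(k)}$. This stage does not use the loss.

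**Solving the reduced problem.** Fix a finite set of actions whose loss vectors approximate all loss vectors within $\delta'$ in each coordinate. Maps $Z\in\mathcal Z$ satisfy $\mathbb E\|Z(X)\|\le C$. So there is a cube of constant size that contains the $\epsilon$-ball around $Z(X)$ with probability at least $1-\delta'$.

Partition this cube into smaller cubes of diameter at most $\bar\epsilon-\epsilon$. Consider the predictors $h'$ that take values in the finite set and are constant on each small cube and on the exterior. Evaluating an arbitrary predictor $h$ at the centers of the cubes, and approximating its actions, yields such an $h'$ with

$$R^\epsilon_\ell(h';\mathbb P^Z)\le R^{\bar\epsilon}_\ell(h;\mathbb P^Z)+2\delta'.$$

For a pair $(Z,h')$, call the right side of (7) its *certified loss*. It dominates the adversarial loss of $h'\circ Z$ and can be computed in time $Cd^{O(k)}$. On an accurate run, Proposition 1 shows that some pair has expected certified loss at most

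$$R^{\sqrt{\epsilon^2+\rho^2}}_{\ell,*}(\mathbb P)+4\delta'.$$

Return $h'\circ Z$ for the pair with the smallest average certified loss on a fresh sample. The number of pairs is bounded independently of $d$. By Hoeffding's inequality, a constant number of samples makes the expected selection error at most $\delta'$. Inaccurate runs contribute at most another $\delta'$. ∎

For part 1 of Theorem 6, set $\theta=\delta/(8\lceil\log_2K\rceil)$. Apply Theorem 5 with $\rho^2=\theta\epsilon^2$ and accuracy $\delta/2$, and then part 2 of Theorem 4.

### 6.2 Lower Bounds

*Proof of part 2 of Theorem 6.* We use only two labels, written $\pm1$. The construction has about $1/\epsilon$ parallel decision boundaries, each of which can be improved by bending it along a hidden polynomial. Set

$$q=\Big\lfloor\frac1{48000\,\epsilon^2\delta}\Big\rfloor,\qquad\tau=\frac1{15\epsilon q},\qquad J=\Big\lfloor\frac1{8\epsilon}\Big\rfloor.$$

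The assumptions on $\epsilon$ and $\delta$ give $\tau\le\epsilon$ and $J\ge1/(16\epsilon)$.

**The hidden function.** Write $x=(x_1,w)$. Take $q$ disjoint blocks of $w$, each of length $b=\lfloor(d-1)/q\rfloor$, and normalize them to unit vectors $\hat w^1,\dots,\hat w^q$. For a tensor $\Xi$ with independent standard Gaussian entries, define

$$G(w)=\langle\Xi,\hat w^1\otimes\cdots\otimes\hat w^q\rangle,\qquad s=\operatorname{sign}G,\qquad F=e^{L/q}s.$$

Then $|F|\le1$. Differentiating the Gaussian kernel shows that $F$ has Lipschitz constant at most $(e^{2/q}-1)^{-1/2}\le\sqrt{q/2}$. The signs of standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Applying the law of large numbers in each block, we find that as $d\to\infty$,

$$\mathbb E_\Xi\langle s,F\rangle\to\tfrac2\pi\arcsin(e^{-1})>\tfrac15. \tag{15}$$

**The distribution.** Let $a_j=-\frac12+(8j-4)\epsilon$ for $1\le j\le J$. Let $\chi(x_1)\in\{\pm1\}$ change sign exactly at these points, and call $\chi(x_1)$ the *majority* label.

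The standard Gaussian density $\varphi$ lies between $0.35$ and $0.4$ on $[-\frac12,\frac12]$. Under $\mathbb P_\Xi$, an input with $|x_1|\le\frac12$ receives the majority label with probability

$$\frac{0.3+0.05\,\chi(x_1)s(w)}{\varphi(x_1)}.$$

All other inputs always receive it. Let $\mathbb Q$ be the same distribution with $s$ replaced by 0, and let $\mu$ be its total minority mass.

**The risk under $\mathbb Q$.** Any classifier makes an adversarial error on at least one of two oppositely labeled points within distance $2\epsilon$. We match such points while keeping $w$ fixed:

- Match the majority mass on $[a_j-2\epsilon,a_j]$ to that on $[a_j,a_j+2\epsilon]$ by translation.
- Match minority mass within $2\epsilon$ of $a_j$ to majority mass $2\epsilon$ farther from $a_j$.
- Match all remaining minority mass to majority mass at the same location.

On $[-\frac12,\frac12]$, the minority density in $x_1$ is at most $0.1$ and the majority density is $0.3$, so this matching is feasible. Therefore $R^\epsilon_*(\mathbb Q)\ge\mu+0.6\epsilon J$.

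**The risk under $\mathbb P_\Xi$.** Let $g(x_1)=\chi(x_1)\min_j|x_1-a_j|$, and classify by the sign of $g(x_1)+\tau F(w)$. This function has Lipschitz constant at most $\sqrt{1+\tau^2q/2}$. An attack therefore changes it by at most $\epsilon'=\epsilon+\tau/60$.

A majority point can incur an error only if $|g|\le\epsilon'-\tau\chi F$, and this threshold lies in $(0,4\epsilon)$. For fixed $w$, the mass of such points near each $a_j$ is

$$\sum_{\chi=\pm1}(0.3+0.05\chi s)(\epsilon'-\tau\chi F)=0.6\epsilon+0.01\tau-0.1\tau sF.$$

The expected minority mass is $\mu$. For large $d$, (15) gives

$$\mathbb E_\Xi R^\epsilon_*(\mathbb P_\Xi)\le R^\epsilon_*(\mathbb Q)-0.01J\tau\le R^\epsilon_*(\mathbb Q)-2\delta. \tag{16}$$

**Indistinguishability.** Consider $n\le d^{q/3}$ training points and one test point. Given the inputs, the $n+1$ values of $G$ are jointly Gaussian. Their covariance $\Sigma$ has unit diagonal and satisfies

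$$\mathbb E\|\Sigma-I\|_{\rm F}^2\le(n+1)^2b^{-q}\to0.$$

When $\|\Sigma-I\|_{\rm F}\le\frac12$, the relative entropy of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$ is at most $\|\Sigma-I\|_{\rm F}^2$. Independent signs would produce the law $\mathbb Q^{\otimes(n+1)}$. By Pinsker's inequality, the joint law of the labeled points, averaged over $\Xi$, is within $o(1)$ of $\mathbb Q^{\otimes(n+1)}$ in total variation.

Every learner therefore has expected adversarial test error at least $R^\epsilon_*(\mathbb Q)-o(1)$. By (16), its expected excess risk exceeds $\delta$ for some $\Xi$ once $d$ is large. ∎

## 7 Related Works

**Adversarial Surrogate Risk Bounds:** Frank & Niles-Weed (2023) characterize the adversarially consistent binary losses, and Frank (2025) proves quantitative bounds through optimal attacks. Li & Telgarsky (2023) give a bound for convex losses with a tuned threshold. Their training guarantee assumes an exact attack oracle and depends on a complexity parameter of the distribution. García Trillos & García Trillos (2025) give dual formulations for convex multiclass losses.

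**Sample Complexity of Adversarial Risks:** Dan et al. (2020) obtain sharp rates for two Gaussian classes, where the optimal classifier is linear. Zhang et al. (2026) obtain nonparametric rates under smoothness and margin conditions. Jog (2020) studies parallel sets and the estimation of robust risk using Gaussian surface area bounds that grow exponentially with $d$. Bizeul & Klartag (2025) show that Lipschitz regression in Gaussian space needs only polynomially many samples at fixed accuracy. Our smoothed random polynomial in Section 6.2 is in the spirit of their entropy lower bound.

**Efficient Robust Learning:** The closest algorithms are those of Lange & Vasilyan (2025) and Lange et al. (2026). The former learn halfspaces with nearly optimal standard error and with boundary volume of the order of the attack radius. The latter give agnostic robust learners under strongly log-concave marginals. Both produce binary classifiers by fitting and rounding a low-degree polynomial, and both allow marginals outside Assumption 1. We know of no earlier polynomial-time guarantee for arbitrary losses, or for the deterministic multiclass adversarial Bayes classifier, with unrestricted labels in high dimension.

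**The Structure of Gaussian Polynomials:** De & Servedio (2014) decompose Gaussian polynomials into polynomials whose flattenings have small operator norm, and prove that these are nearly Gaussian. Their work builds on the fourth moment theorem (see Nourdin & Peccati, 2012). Lemma 2 and the distributional part of Lemma 1 are limiting forms of their results, and the use of an ultraproduct follows Erman et al. (2019).

De et al. (2017) apply this decomposition to reduce the dimension in noise stability problems. Operation (a) is analogous to the iterative subspace method of Diakonikolas et al. (2025), which finds linear features in multi-index models. The estimate for separated sets in Proposition 2 is of Davies–Gaffney type (Davies, 1992). The new ingredient is the comparison of adversarial problems through nonlinear features, in both directions, with a second-order loss in radius.

## 8 Conclusion

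In Gaussian space, an adversarial learning problem with arbitrary labels is close to a problem in constant dimension, and one feature map serves all losses. This gives polynomial-time algorithms without convex surrogates, with a nearly optimal exponent for multiclass classification. The number of features needed remains open, as does a quantitative form of Theorem 4 for general losses. It would also be interesting to know whether a similar reduction holds for other input distributions, where the product formula is unavailable.
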